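\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hw}{\widehat w}
\newcommand{\hp}{\widehat\pi}
\newcommand{\Var}{\operatorname{Var}}
\title{Estimating the Fidelity of Random Circuits\\ Beyond the Cross-Entropy Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random circuit sampling, the fidelity $\phi$ of a quantum computer is estimated under the \textit{white noise model}, by which the output is a mixture of the ideal and the uniform distributions. On $n$ qubits, this model and the linear cross-entropy estimator break down once the error rate per gate exceeds a constant times $1/n$.

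We prove that the breakdown is confined to a vanishing fraction of the Fourier--Walsh coefficients of the output, those of degree below $n/2-\sqrt{n\log n}$. For Haar-random gates with independent Pauli errors, on a grid of any dimension and at suitable polylogarithmic depth, the model holds on the remaining coefficients for error rates up to $n^{-1/2}/\mathrm{polylog}\,n$. The exponent $1/2$ is optimal. In every connected architecture the model holds there for any bounded number of errors per layer, even if the errors are correlated.

This leads to a high-pass estimator that uses the same bitstrings as the usual one. Its target decays at the rate of the true fidelity whenever the expected number of errors per qubit, rather than per layer, is small. For one-dimensional circuits of logarithmic depth it needs only about $\phi^{-2}$ samples, on either side of the transition. Classical samplers that cut the circuit into small patches receive an almost exponentially small score.
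\end{abstract}

\section{Introduction}

A random circuit sampling experiment such as Google's \cite{Google} is summarized by one number, its fidelity. Rinott, Shoham and Kalai \cite{RSK} examined the statistics behind this number. They compared estimators under Google's noise model, found that the model does not fit the data, and pointed out that the formula used to predict the fidelity rests on independence of the errors.

A further difficulty appeared later, and it arises even with independent errors. When the expected number of errors in one layer of the circuit passes a constant, the cross-entropy estimator stops following the fidelity and overestimates it by a factor exponential in the depth \cite{Gao,Ware,Morvan}. To stay below this phase transition, the error rate must fall in inverse proportion to the number of qubits. We show that this requirement comes from the estimator and can be removed by analyzing the same data differently.

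\subsection{The model and the statistical problem}

A circuit $C$ has $n\ge3$ qubits and $d\ge2$ layers. Each layer is a fixed partition of the qubits into \textit{blocks} of size one or two, with an independent Haar-random unitary on each block. A \textit{location} $(t,b)$ is a block $b$ of layer $t$. We assume throughout that the two-qubit blocks of any $\ell$ consecutive layers form a connected graph on the qubits. The constants $c>0$ (small), $B$ (large) and those in $O(\cdot)$ depend only on $\ell$, and on the parameters $D$ and $\Lambda$ where these appear.

An \textit{error pattern} $\cE=(E_1,\dots,E_d)$ consists of Pauli strings, with $E_t$ applied after layer $t$. Readout errors are $X$ errors in the last layer. The pattern has a distribution $p$ that does not depend on the gates, and $|\cE|$ is the number of faulty locations. As in \cite{RSK}, the \textit{fidelity} $\phi$ is the probability that there is no error. The errors are \textit{independent with rate at most $\epsilon$} if they are independent across locations and $(t,b)$ is faulty with probability $e_{t,b}\le\epsilon$. In that case $\phi=\prod(1-e_{t,b})$, which is Google's Formula (77).

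Put $M=2^n$. Let $w$ and $\pi$ be the ideal and the noisy output distributions of $C$ on $\{0,1\}^n$, and let $w^{(k)}=\sum_xw(x)^k$. The white noise model is
\begin{equation}\label{eq:model}
\pi(x)=\phi\, w(x)+(1-\phi)/M .
\end{equation}
Google's estimator $U$ is the sample mean of $Mw(x)-1$, and \cite{RSK} studies its normalized version $V=U/(Mw^{(2)}-1)$.

For a set $S$ of qubits write $\hw(S)=\sum_xw(x)(-1)^{x\cdot S}$, and define $\hp(S)$ likewise. Then \eqref{eq:model} says that $\hp(S)=\phi\,\hw(S)$ for all $S\neq\emptyset$. We shall ask for this only on
\[
H=\{S:\ |S|\ge n/2-a\},\qquad a=\sqrt{n\log n}.
\]
By Hoeffding's inequality, $H$ contains all but a fraction $n^{-2}$ of the sets. Let
\[
f_C(x)=\sum_{S\in H}\hw(S)(-1)^{x\cdot S},\qquad A_C=\sum_{S\in H}\hw(S)^2,\qquad Z_H=\E A_C .
\]
Given independent circuits $C_1,\dots,C_L$ and $N$ bitstrings $x_{i1},\dots,x_{iN}$ from each, the \textit{high-pass estimator} is
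\begin{equation}\label{eq:VH}
V_H=\frac{\sum_{i=1}^L\frac1N\sum_{j=1}^Nf_{C_i}(x_{ij})}{\sum_{i=1}^LA_{C_i}} .
\end{equation}
With $L=1$ and all nonempty sets in place of $H$, this is $V$. Like $V$, it requires all the ideal probabilities. The only additional work is two fast Walsh transforms.

The coefficient that $V_H$ estimates, and the relative misfit of the model on $H$, are
\begin{equation}\label{eq:defs}
\phi^*=\frac1{Z_H}\,\E\sum_{S\in H}\hw(S)\hp(S),\qquad
\delta^2=\frac{\E\sum_{S\in H}\big(\hp(S)-\phi^*\hw(S)\big)^2}{\E\sum_{S\in H}\big(\phi^*\hw(S)\big)^2}.
\end{equation}
The problem is to show that $\delta$ is small and that $\phi^*$ is close to $\phi$. Since $\phi$ tends to zero, only relative errors are meaningful.

\subsection{Can the fidelity be estimated above the transition?}

Dalzell, Hunter-Jones and Brand\~ao \cite{DHB2} proved that \eqref{eq:model} is accurate for independent errors with $\epsilon\ll1/(n\log n)$ and $\epsilon^2nd\ll1$, on the ring and on the complete graph. Ware et al.\ \cite{Ware} and Morvan et al.\ \cite{Morvan} located the transition at $\epsilon$ of order $1/n$, and normalizing $U$ does not remove it \cite{Ware}. Our results are as follows.

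\begin{enumerate}
\item \textit{The model holds on $H$ far above the transition.} For independent errors on a $D$-dimensional grid with $d\ge B\log^2n$,
\begin{equation}\label{eq:grid}
\delta=O\Big(\epsilon\sqrt{n\log n}\,\big(d+\log^{2D+2}n\big)\Big)
\end{equation}
whenever the right side is small (Corollary \ref{cor:main}). At polylogarithmic depth this raises the admissible error rate from about $1/n$ to about $1/\sqrt n$, which is optimal.

\item \textit{The coefficient follows the fidelity.} In every architecture, for independent errors with $\epsilon d\le c$,
\begin{equation}\label{eq:value}
\log\phi^*=\log\phi+\epsilon nd\cdot O\Big(\frac1d+\sqrt{\frac{\log n}{n}}+\epsilon d\Big)
\end{equation}
(Theorem \ref{thm:ind}). If the error probabilities are of order $\epsilon$, then $|\log\phi|$ is of order $\epsilon nd$. So $\log\phi^*\sim\log\phi$ as $n,d\to\infty$ and $\epsilon d\to0$, however large $\epsilon n$ is.

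\item \textit{Independence is not needed.} For a wide class of correlated errors with any bounded number of errors per layer, $\delta\to0$ and $\phi^*$ is within a constant factor of $\phi$ (Theorem \ref{thm:corr}). This factor comes only from errors in the first and last few layers, some of which no estimator can see.

\item \textit{The sample size keeps its order.} If $\E M^2w^{(3)}$ is bounded, about $\phi^{-2}$ bitstrings suffice, as under \eqref{eq:model}. In one dimension this gives a polynomial sample size above the transition (Corollary \ref{cor:1d}).
\end{enumerate}

Three earlier papers are closest to our estimator. Kalai, Rinott and Shoham \cite{KRS} split $U$ and $V$ by Fourier degree in order to study data and simulations, and $V_H$ pools their statistics over the high degrees. K\"ohne et al.\ \cite{Kohne} suppress transient terms in the cross-entropy score by reweighting the Pauli components of the input state exponentially in their weight. Their variance is exponential in $n$ for every fixed nontrivial reweighting. Bentsen et al.\ \cite{Bentsen} argue, by replica calculations for all-to-all Brownian circuits, that the logarithmic cross-entropy retains a fidelity-like signal at small depth.

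The idea of the proof is this. The noise multiplies each term in an expansion of $\hw(S)$ by a factor, and \eqref{eq:model} holds when these factors are nearly equal. The terms with abnormally large factors avoid the noise by being trivial on many qubits. Terms trivial on a given set of $k$ qubits carry a weight $2^k$, and such a set has probability at most $2^{-k}$, so the balance is exactly critical. The restriction to $H$ lets us replace $2^{-k}$ by $((1-s)/2)^k$ at a cost of only $e^{s^2n+3sa}$. This small margin is enough.

\subsection{Outline of the paper}

Section \ref{sec:paths} recalls the Pauli path expansion and shows why $U$ fails. Section \ref{sec:tools} contains the main estimates. Independent errors are treated in Section \ref{sec:ind} and correlated errors in Section \ref{sec:corr}. Section \ref{sec:est} concerns the sample size, and Section \ref{sec:spoof} classical samplers. Section \ref{sec:conc} lists what remains open. Two auxiliary proofs are deferred to the Appendix.

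\section{Pauli paths and Google's estimator}\label{sec:paths}

\subsection{Pauli paths}

The expansion in this subsection is standard; see \cite{HL,GD,AGLLV}. Let $\cZ=\{I,Z\}^n$, and identify a set $S$ with the string in $\cZ$ that has $Z$ exactly on $S$. A \textit{path} is a sequence $\gamma=(P_0,\dots,P_d)$ of Pauli strings with $P_0\in\cZ$. If $G_t$ is the unitary of layer $t$, then
\[
\hw(S)=\sum_{\gamma:\,P_d=S}c_C(\gamma),\qquad c_C(\gamma)=\prod_{t=1}^d2^{-n}\operatorname{tr}\big(P_tG_tP_{t-1}G_t^\dagger\big).
\]
A pattern $\cE$ multiplies $c_C(\gamma)$ by the sign $\chi_\cE(\gamma)$, which has a factor $-1$ for every $t$ such that $E_t$ anticommutes with $P_t$. Hence $\hp(S)$ is the same sum with the additional factor
\[
\lambda(\gamma)=\sum_\cE p(\cE)\chi_\cE(\gamma).
\]

By Schur orthogonality, $\E\, c_C(\gamma)c_C(\gamma')=0$ for $\gamma\ne\gamma'$, and $\E\, c_C(\gamma)^2=\prod_tK_t(P_{t-1},P_t)$. Here $K_t$ is the symmetric Markov kernel that acts independently on the blocks of layer $t$. It fixes the identity and sends any other Pauli on a block to a uniformly chosen non-identity Pauli. We call the Markov chain with these kernels the \textit{free chain}. It can be run through the layers in either direction.

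Let $\nu$ be the probability distribution on paths with $P_d\in H$ given by $\nu(\gamma)=Z_H^{-1}\prod_tK_t(P_{t-1},P_t)$. Then \eqref{eq:defs} becomes
\begin{equation}\label{eq:nu}
\phi^*=\E_\nu\lambda,\qquad \delta^2=\Var_\nu(\lambda)/(\E_\nu\lambda)^2 .
\end{equation}

\subsection{Why $U$ overestimates the fidelity}\label{sec:fail}

The following mechanism is known \cite{AGLLV,Gao,Ware}. The mean of $U$ is the sum of $\lambda\prod_tK_t$ over all paths that end in a nonempty set. For independent errors with $\epsilon\le1/2$, every term is nonnegative. A string supported on one qubit is still supported on one qubit after a layer with probability at least $2/5$, and it meets only one location in that layer. Therefore
\begin{equation}\label{eq:Ufail}
\E U\ge\frac n3\Big(\frac25(1-2\epsilon)\Big)^d .
\end{equation}
If $\phi=e^{-\Lambda d}$ with $\Lambda>\log(5/2)$ and $\epsilon\to0$, then $\E U/\phi$ grows exponentially in $d$.

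\section{The distribution of a high-degree path}\label{sec:tools}

\subsection{A process on sets of qubits}

For a set $\eta$ of qubits, let $m_\eta$ be the uniform distribution on the strings $P$ with $P|_\eta=I$. A layer maps $m_\eta$ to a mixture of such distributions, by the following rule. A two-qubit block is \textit{split} if exactly one of its qubits is in $\eta$. Independently for each split block, both qubits end up in $\eta$ with probability $1/5$, and neither does with probability $4/5$. Other blocks are unchanged. Indeed, a split block carries the identity with probability $\frac14=\frac15+\frac45\cdot\frac1{16}$. This \textit{set process} is the biased walk of \cite{DHB1}.

Each split block multiplies the conditional mean of $z^{|\eta|}$ by
\[
\rho(z)=\frac z5+\frac4{5z}.
\]
We have $\rho\le1$ on $[1,4]$, $\rho(4)=1$, and $\rho\le13/15$ on $[2,3]$.

For $1/3\le\alpha\le1/2$, let $\mu_\alpha$ be the product distribution under which each qubit carries $I$ with probability $\alpha$, and $X,Y,Z$ with equal probabilities. It is the mixture $\E\, m_{\eta_0}$, where $\eta_0$ contains each qubit independently with probability $(4\alpha-1)/3$. We write $\E^\alpha$ for the set process with this start. Put
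\[
\sigma=(13/15)^{1/\ell},\qquad \omega_t=\sigma^{\frac12\sqrt{\lfloor t/\ell\rfloor}} .
\]
The sequence $\omega_t$ is nonincreasing and decays faster than any power of $t$.

\begin{proposition}\label{prop:set}
Let $1/3\le\alpha\le1/2$. Run the first $t$ layers, or the last $t$ layers in reverse order.
\begin{enumerate}
\item[(a)] The free chain started from $\mu_\alpha$ ends at a string $P$ with $\Pr(P|_J=I)\le\alpha^{|J|}$ for every set $J$.
\item[(b)] The set process satisfies $\Psi_t:=\E^\alpha\alpha^{-|\eta_t|}\le2\exp(2n\omega_t^2)$.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof}: (a) The indicator of $\{P|_J=I\}$ is $4^{n-|J|}m_J$. Let $\zeta$ be the result of running the set process from $J$ through the same layers in the opposite order. Since the kernels are symmetric, the probability in question is
\[
4^{n-|J|}\,\E\langle\mu_\alpha,m_\zeta\rangle=4^{-|J|}\,\E(4\alpha)^{|\zeta|}\le\alpha^{|J|},
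\]
where we used $\rho(4\alpha)\le1$.

(b) Let $z=1/\alpha\in[2,3]$. Then $\Psi_t$ is nonincreasing and $\Psi_0\le(5/3)^n$. The law of the free chain after $t$ layers is $\E\, m_{\eta_t}$, so (a) gives
\begin{equation}\label{eq:q}
q_t(J):=z^{|J|}\Pr(\eta_t=J)\le1 .
\end{equation}

Take a spanning tree of the graph formed by the next $\ell$ layers, and let $\partial J$ be the number of its edges with exactly one end in $J$. Suppose that $\eta_t=J$. Each of these edges has an endpoint that enters or leaves the set during the $\ell$ layers: if neither has done so earlier, the block is split when its turn comes. A qubit lies on at most $\ell$ edges, and a split block moves one qubit. So the number $r$ of split blocks met is at least $\partial J/\ell$. Since $z^{|\eta|}\rho(z)^{-r}$ is a martingale,
\[
\E\big[z^{|\eta_{t+\ell}|}\mid\eta_t=J\big]\le z^{|J|}\sigma^{\partial J}.
\]
For $0<\kappa\le1$, H\"older's inequality and \eqref{eq:q} now give
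\[
\Psi_{t+\ell}\le\sum_Jq_t(J)\sigma^{\partial J}\le\Psi_t^{1-\kappa}\Big(\sum_J\sigma^{\partial J/\kappa}\Big)^\kappa=\Psi_t^{1-\kappa}\Big(2(1+\sigma^{1/\kappa})^{n-1}\Big)^\kappa .
\]
Iterating, $\log(\Psi_{j\ell}/2)\le n(1-\kappa)^j+n\sigma^{1/\kappa}$. With $\kappa=j^{-1/2}$ this is at most $2n\sigma^{\sqrt j}$, because $\sigma>1/e$. Monotonicity covers the other values of $t$. \qed

\medskip
We shall use this through the vectors
\[
u_t=K_t\cdots K_1\one_\cZ\quad(t\ge1),\qquad v_t=K_{t+1}\cdots K_d\one_H\quad(t\le d-1).
\]
Under $\nu$, the string $P_t$ has distribution $u_tv_t/Z_H$. Each kernel depends on its input only through the support, so
\begin{equation}\label{eq:u}
u_t=2^n\,\E^{1/2}m_{\eta_t}.
\end{equation}
The restriction to $H$ is used as follows. Let $0\le s\le1/3$ and $\alpha=(1-s)/2$. For $S\in H$,
\begin{equation}\label{eq:tilt}
2^n\alpha^{n-|S|}(1-\alpha)^{|S|}=(1-s^2)^{n/2}\Big(\frac{1+s}{1-s}\Big)^{|S|-n/2}\ge e^{-s^2n-3sa}.
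\end{equation}
Writing $\eta'$ for the set process run backward from the last layer, we obtain
\begin{equation}\label{eq:v}
v_t\le e^{s^2n+3sa}\,2^n\,\E^\alpha m_{\eta'_{d-t}},\qquad\text{and also}\qquad 2e^s\le1/\alpha .
\end{equation}
We need one more fact, proved in the Appendix:
\begin{equation}\label{eq:ZH}
Z_H\ge1/6 .
\end{equation}

\subsection{A single layer}

Call a function of the Pauli on a block \textit{balanced} if its average over all Paulis on that block is zero. Put $\bar t=\min(t,d-t)$.

\begin{lemma}\label{lem:one}
Let $Y=\sum_by_b(P_t|_b)$, where the sum is over the blocks of layer $t$ and the $y_b$ are balanced with $|y_b|\le1$. For $0\le s\le1/3$,
\[
\log\E_\nu e^{sY}\le4+4n\omega_{\bar t}^2+3sa+2s^2n .
\]
\end{lemma}

\noindent\textit{Proof}: For $t=d$ this holds because $|Y|\le n$ and $\omega_0=1$. For $t<d$, take independent copies of the sets $\eta=\eta_t$ and $\eta'=\eta'_{d-t}$ in \eqref{eq:u} and \eqref{eq:v}. Since $4^nm_\eta m_{\eta'}=4^{|\eta\cap\eta'|}m_{\eta\cup\eta'}$,
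\[
Z_H\,\E_\nu e^{sY}\le e^{s^2n+3sa}\,\E\Big[4^{|\eta\cap\eta'|}\sum_Pm_{\eta\cup\eta'}(P)e^{sY(P)}\Big].
\]
In the inner sum, the blocks that meet $\eta\cup\eta'$ contribute a factor of at most $e^{s|\eta\cup\eta'|}$. The others are independent and uniform, and contribute at most $e^{s^2n/2}$ by Hoeffding's lemma. Checking each qubit separately, and using $e^s\le2$,
\[
4^{|\eta\cap\eta'|}e^{s|\eta\cup\eta'|}\le2^{|\eta|}(2e^s)^{|\eta'|}\le2^{|\eta|}\alpha^{-|\eta'|}.
\]
Now apply Proposition \ref{prop:set}(b) to each factor, and use \eqref{eq:ZH}. \qed

\subsection{The first and last layers}

Near the two ends of the circuit, $P_t$ is far from uniform. There we prove concentration around a constant that need not be zero.

Fix an integer $1\le\tau\le d/2$. The first $\tau$ and the last $\tau$ layers are \textit{outer}, and the rest are \textit{inner}. The \textit{base} of a location in the first $\tau$ layers is the set of input qubits from which it can be reached by following gates. Define bases in the last $\tau$ layers in the same way, with time reversed. Let $R_\tau$ be the largest number of locations at one end whose bases meet the base of a given location at that end, counting the location itself.

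A base has at most $2^\tau$ qubits, and a qubit lies in fewer than $2^\tau$ bases at each end. Hence $\tau\le R_\tau\le4^\tau$. For nearest-neighbor gates on a $D$-dimensional grid, $R_\tau\le\tau(4\tau+1)^D$.

\begin{lemma}\label{lem:outer}
Let $Y=\sum y_{t,b}(P_t|_b)$, where $|y_{t,b}|\le1$ and the sum is over the locations of the first $\tau$ layers, or of the last $\tau$ layers. For each $0\le s\le1/3$ there is a number $y$ such that
\[
\log\E_\nu\exp\Big(\pm\frac{s(Y-y)}{2R_\tau}\Big)\le4+2n\omega_{d-\tau}^2+3sa+2s^2n .
\]
\end{lemma}

\noindent\textit{Proof}: Write $R=R_\tau$ and $\beta=\pm s/(2R)$. Run the free chain inward through the $\tau$ layers, starting from a string in $\cZ$ whose entries are independently $I$ with probability $\alpha'\in[1/3,1/2]$. Let $P$ be the last string and $y$ the mean of $Y$. We claim that for every set $J$,
\begin{equation}\label{eq:local}
\E\big[e^{\beta(Y-y)}\one\{P|_J=I\}\big]\le(\alpha'e^s)^{|J|}e^{s^2n/8}.
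\end{equation}

Generate the chain by attaching an independent uniform non-identity Pauli to each location, to be used as its output when its input is not the identity. Locations with disjoint bases then depend on disjoint sets of independent variables. The event $P|_J=I$ is decided by at most $|J|$ locations. So all but $R|J|$ of the terms of $Y$ are jointly independent of it. The exceptional terms, once centered, contribute a factor of at most $e^{2|\beta|R|J|}=e^{s|J|}$.

As in Janson \cite{Janson}, color the remaining terms with $R$ colors so that terms of the same color have disjoint bases. There are at most $n\tau\le nR$ terms. H\"older's inequality over the colors and Hoeffding's lemma within each color bound their contribution by $e^{R\beta^2\cdot nR/2}=e^{s^2n/8}$. The event itself has probability at most $(\alpha')^{|J|}$ by Proposition \ref{prop:set}(a). This proves \eqref{eq:local}.

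Let $\alpha=(1-s)/2$ and $Q=Z_H^{-1}e^{s^2n+3sa}$. For the first $\tau$ layers take $\alpha'=1/2$. By \eqref{eq:v}, the density of $\nu$ with respect to the free chain on these layers is
\[
Z_H^{-1}2^nv_\tau(P)\le Q\,\E^\alpha\big[4^{|\eta'|}\one\{P|_{\eta'}=I\}\big],\qquad \eta'=\eta'_{d-\tau}.
\]
By \eqref{eq:local}, the required moment is at most $Qe^{s^2n/8}\,\E^\alpha(2e^s)^{|\eta'|}$.

For the last $\tau$ layers take $\alpha'=\alpha$. By \eqref{eq:tilt} and \eqref{eq:u}, the density is now at most
\[
Q\,2^nu_{d-\tau}(P)=Q\,\E^{1/2}\big[4^{|\eta|}\one\{P|_\eta=I\}\big],\qquad\eta=\eta_{d-\tau},
\]
and the moment is at most $Qe^{s^2n/8}\,\E^{1/2}(4\alpha e^s)^{|\eta|}$. Since $2e^s\le1/\alpha$, Proposition \ref{prop:set}(b) and \eqref{eq:ZH} finish both cases. \qed

\subsection{Products over locations}

\begin{proposition}\label{prop:prod}
Let $\Pi=\prod_{t,b}\big(1+x_{t,b}(P_t|_b)\big)$, where the $x_{t,b}$ are balanced, $|x_{t,b}|\le\epsilon_t$, and $\Sigma:=\sum_t\epsilon_t\le1/6$. Put $h_t=\epsilon_t(a+n\omega_{\bar t})$.
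\begin{enumerate}
\item[(a)] $|\log\E_\nu\Pi|=O\big(\sum_th_t+n\Sigma^2\big)$.
\item[(b)] Suppose that
\[
\Delta:=R_\tau(a+n\omega_{d-\tau})\max_{t\ \rm outer}\epsilon_t+\sum_{t\ \rm inner}h_t\le c .
\]
Then $\Var_\nu\Pi=O(\Delta^2)(\E_\nu\Pi)^2$ and $\E_\nu\Pi=(1+O(\Delta))\,\E_\nu\Pi_{\rm out}$, where $\Pi_{\rm out}$ is the product over the outer layers only.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof}: We use the Orlicz norm $\|X\|=\inf\{r:\E_\nu e^{|X|/r}\le2\}$. It satisfies $\E_\nu|X|^k\le k!\|X\|^k$ and $\|X-\E_\nu X\|\le2\|X\|$. If $\log\E_\nu e^{\pm X}\le A$ with $A\ge1$, then $\|X\|\le3A$ by Jensen's inequality. Apply Lemmas \ref{lem:one} and \ref{lem:outer} with $s=\frac13\max(\omega,n^{-1/2})$, where $\omega$ is $\omega_{\bar t}$ or $\omega_{d-\tau}$. Their right sides are $O(s^2n+sa)$, so the sums in the two lemmas satisfy, respectively,
\begin{equation}\label{eq:norms}
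\|Y\|=O(a+n\omega_{\bar t}),\qquad \|Y-\E_\nu Y\|=O\big(R_\tau(a+n\omega_{d-\tau})\big).
\end{equation}

(a) Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, we can write
\[
\log\Pi=\sum_t(2\epsilon_tY_t-r_t),
\]
with $Y_t$ as in Lemma \ref{lem:one} and constants $0\le r_t\le n\epsilon_t^2$. Jensen's inequality and \eqref{eq:norms} give the lower bound. For the upper bound let $s_t=\max(\omega_{\bar t}/3,\ n^{-1/2}/3,\ 2\Sigma)$. The numbers $2\epsilon_t/s_t$ sum to at most one, so by H\"older's inequality
\[
\log\E_\nu\Pi\le\sum_t\frac{2\epsilon_t}{s_t}\log\E_\nu e^{s_tY_t}=O\Big(\sum_t\epsilon_t(s_tn+a)\Big)=O\Big(\sum_th_t+n\Sigma^2\Big).
\]

(b) Let $X=\log\Pi-\E_\nu\log\Pi$. Split $X$ into the two ends and the individual inner layers. Then \eqref{eq:norms} gives $\|X\|=O(\Delta)$. Expanding the exponential, both $\E_\nu e^X$ and $\E_\nu e^{2X}$ are $1+O(\Delta^2)$. This gives the variance bound, and it shows that $\log\E_\nu\Pi=\E_\nu\log\Pi+O(\Delta^2)$. The same holds for $\Pi_{\rm out}$. Finally, an inner layer contributes $O(h_t+n\epsilon_t^2)=O(h_t)$ to $\E_\nu\log\Pi$, because $n\epsilon_t^2\le h_t^2$. \qed

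\subsection{Anticoncentration}

Nothing so far required a large depth. In a few places we shall also assume:
\begin{enumerate}
\item[(AC)] As $n\to\infty$, the circuit formed by the first $\lfloor d/2\rfloor$ layers and the circuit formed by the last $\lfloor d/2\rfloor$ layers each have $\E Mw^{(2)}\le2+o(1)$.
\end{enumerate}
By \eqref{eq:u}, the first $t$ layers have $\E Mw^{(2)}=\langle u_t,\one_\cZ\rangle=\E^{1/2}2^{|\eta_t|}$, and this value is unchanged when the layers are reversed. So Proposition \ref{prop:set}(b) gives (AC) in every architecture once $d\ge B\log^2n$. Logarithmic depth is known to suffice for brickwork circuits in one and two dimensions \cite{DHB1,Li,TwoD}. By \eqref{eq:Ufail} with $\epsilon=0$, (AC) forces $d\to\infty$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:AC}
Under (AC), the laws of $(P_0,\dots,P_\tau)$ and of $(P_d,\dots,P_{d-\tau})$ under $\nu$ are each within $o(1)$, in total variation, of the free chain started from a uniform string in $\cZ$.
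\end{lemma}

\section{The case of independent errors}\label{sec:ind}

\begin{thm}\label{thm:ind}
Suppose that the errors are independent with rate at most $\epsilon$, and that $\epsilon d\le c$.
\begin{enumerate}
\item[(a)] $|\log(\phi^*/\phi)|=O(\epsilon n+\epsilon da+\epsilon^2d^2n)$. This is \eqref{eq:value}.
\item[(b)] Let $1\le\tau\le d/2$ and suppose that
\[
\Delta_\tau:=\epsilon\Big(R_\tau(a+n\omega_{d-\tau})+da+n\sum_{t\ge\tau}\omega_t\Big)\le c .
\]
Then $\delta=O(\Delta_\tau)$, and
\begin{equation}\label{eq:77}
\phi^*=(1+O(\Delta_\tau))\ \phi^*_{\rm out}\prod_{(t,b)\ \rm inner}(1-e_{t,b}),
\end{equation}
where $\phi^*_{\rm out}$ is the value of $\phi^*$ when the inner layers are made noiseless.
\end{enumerate}
\end{thm}

\noindent\textit{Proof}: By independence, $\lambda$ is a product over locations. The factor at $(t,b)$ is $1-e_{t,b}+\sum_{E\ne I}p_{t,b}(E)\chi_E$, where $p_{t,b}$ is the distribution of the error there. A non-identity Pauli anticommutes with exactly half of the Paulis on its block, so each sign $\chi_E$ is balanced. Thus $\lambda=\phi\Pi$, with $\Pi$ as in Proposition \ref{prop:prod} and $\epsilon_t=2\epsilon$. Now use \eqref{eq:nu} and $\sum_t\omega_t=O(1)$. \qed

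\medskip
Equation \eqref{eq:77} says that Formula (77) counts the errors of the inner layers exactly.

\begin{corollary}\label{cor:main}
Suppose that the errors are independent with rate at most $\epsilon$.
\begin{enumerate}
\item[(a)] For nearest-neighbor gates on a $D$-dimensional grid with $d\ge B\log^2n$, the bound \eqref{eq:grid} holds whenever $\epsilon a(d+\log^{2D+2}n)\le c$.
\item[(b)] In any architecture, if $n,d\to\infty$ with $\epsilon n$ bounded and $\epsilon da\to0$, then $\delta\to0$.
\end{enumerate}
\end{corollary}

\noindent\textit{Proof}: For (a), take $\tau$ of order $\log^2n$ with $\sum_{t\ge\tau}\omega_t\le1/n$. For (b), let $\tau\to\infty$ so slowly that $4^\tau(a/n+\omega_{d-\tau})\to0$. \qed

\medskip
\noindent\textbf{Remark} (optimality). Suppose that there are only readout errors, each of probability $q<1/2$, so that $\lambda=(1-2q)^{|S|}$ on paths ending in $S$. Under (AC), Lemma \ref{lem:AC} shows that $|S|$ is asymptotically Binomial$(n,1/2)$. Hence $\delta\to0$ forces $q\sqrt n\to0$, and the power of $n$ in \eqref{eq:grid} cannot be improved.

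The term $\epsilon n$ in Theorem \ref{thm:ind}(a) cannot be removed by any estimator. Errors of type $Z$ in the last layer can change $\log\phi$ by order $\epsilon n$ without changing $\pi$.

\medskip
\noindent\textbf{Remark} (state fidelity). The mean overlap of the noisy state with the ideal state is the mean of $\lambda$ under the free chain started uniformly in $\cZ$. The proof of Lemma \ref{lem:one}, with $\eta'=\emptyset$, applies to this chain. So Theorem \ref{thm:ind}(a) also holds with this overlap in place of $\phi^*$, and the two usual notions of fidelity agree to the accuracy of \eqref{eq:value}.

\medskip
\noindent\textbf{Remark} (other channels). Suppose that each location suffers an arbitrary fixed channel, for example a coherent error or an asymmetric readout error as in \cite{RSK}. By orthogonality of paths, only the diagonal entries of these channels in the Pauli basis enter $\phi^*$. So $\phi^*$ is the same as for their Pauli twirls, and Theorem \ref{thm:ind}(a) holds with $1-e_{t,b}$ equal to the process fidelities. We make no claim about $\delta$ in this case.

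\section{Correlated noise models}\label{sec:corr}

We now replace independence by the condition
\begin{equation}\label{eq:dom}
p(\cE)\le\phi\,\epsilon^{|\cE|}\qquad\text{for every pattern }\cE .
\end{equation}
It holds if, given the errors at all other locations, the odds of each particular error against no error are at most $\epsilon$. It is also preserved by mixtures, so it covers error rates that drift together across the device. Under \eqref{eq:dom}, $\phi$ need not be given by a product formula.

\begin{thm}\label{thm:corr}
Fix any $\Lambda$. Assume \eqref{eq:dom} with $\epsilon n\le\Lambda$, and assume (AC) and $d\le n^{1/7}$. Then, as $n\to\infty$,
\[
\delta\to0\qquad\text{and}\qquad1-o(1)\le\phi^*/\phi\le B .
\]
For every $\tau$, the patterns with an error in an inner layer contribute $O(\phi/\sqrt\tau)$ to $\phi^*$. In particular, $\phi^*/\phi\to1$ if the first and last $\tau_n$ layers are noiseless for some $\tau_n\to\infty$.
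\end{thm}

\noindent\textit{Proof}: The idea is to compare $p$ with a product weight whose rates grow toward the middle of the circuit. Put $g_t=(1+\bar t)^2$, and let $W(\cE)$ be the product of $\epsilon g_t$ over the faulty locations $(t,b)$ of $\cE$. Consider
\[
k(\gamma,\gamma')=\sum_\cE W(\cE)\chi_\cE(\gamma)\chi_\cE(\gamma').
\]
For fixed $\gamma'$ this is a product as in Proposition \ref{prop:prod}, with $\epsilon_t=15\epsilon g_t$. Here $\Sigma=O(d^3/n)$, so $a\Sigma\to0$ and $n\Sigma^2\to0$. Since $\sum_t(1+t)^2\omega_t<\infty$, we have $\sum_th_t=O(1)$, and $\Delta\to0$ if $\tau\to\infty$ slowly enough. Therefore, uniformly in $\gamma'$, the mean of $k(\cdot,\gamma')$ is $O(1)$ and its variance is $o(1)$.

Let $\widehat\nu(\cE)=\E_\nu\chi_\cE$ and $\Gamma(\cE,\cE')=\operatorname{Cov}_\nu(\chi_\cE,\chi_{\cE'})$. We claim that
\begin{equation}\label{eq:HS}
\sum_\cE W(\cE)\widehat\nu(\cE)^2=O(1),\qquad\sum_{\cE,\cE'}W(\cE)W(\cE')\Gamma(\cE,\cE')^2=o(1).
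\end{equation}
The first sum is the mean of $k$ under $\nu\times\nu$. The second is the mean square of $k$ after centering in both variables. Centering in $\gamma'$ is an orthogonal projection, so this is at most the average over $\gamma'$ of the variance in $\gamma$.

On the other hand,
\[
\sum_\cE\frac{\epsilon^{2|\cE|}}{W(\cE)}\le\exp\Big(15\epsilon n\sum_t\frac1{g_t}\Big)=O(1).
\]
Restricting this sum to patterns with an inner error multiplies the bound by $15\epsilon n\sum_{t\ \rm inner}1/g_t=O(1/\tau)$. The Cauchy--Schwarz inequality and \eqref{eq:HS} give
\begin{equation}\label{eq:CS}
\begin{gathered}
\sum_\cE\epsilon^{|\cE|}|\widehat\nu(\cE)|=O(1),\qquad
\sum_{\cE\text{ with an inner error}}\epsilon^{|\cE|}|\widehat\nu(\cE)|=O(\tau^{-1/2}),\\
\sum_{\cE,\cE'}\epsilon^{|\cE|+|\cE'|}|\Gamma(\cE,\cE')|=o(1).
\end{gathered}
\end{equation}
Now $\phi^*=\sum p(\cE)\widehat\nu(\cE)$ and $\Var_\nu\lambda=\sum p(\cE)p(\cE')\Gamma(\cE,\cE')$. By \eqref{eq:dom} we obtain $|\phi^*|=O(\phi)$, the statement on inner errors, and $\Var_\nu\lambda=o(\phi^2)$.

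It remains to bound $\phi^*$ from below, which also gives $\delta\to0$. Fix $\tau$. A pattern $\cE$ without inner errors consists of a pattern $\cE_1$ in the first $\tau$ layers and a pattern $\cE_2$ in the last $\tau$ layers, and
\[
\widehat\nu(\cE)=\widehat\nu(\cE_1)\widehat\nu(\cE_2)+\Gamma(\cE_1,\cE_2).
\]
By \eqref{eq:CS}, the covariances contribute $o(\phi)$ in total.

The free chain can be generated by conjugating the initial string by uniformly random Clifford gates. Given these gates, $\chi_{\cE_i}$ is a character of the initial string. When that string is uniform in $\cZ$, the character has mean $0$ or $1$. Lemma \ref{lem:AC} therefore gives $\widehat\nu(\cE_i)\ge-o(1)$, and hence $\widehat\nu(\cE_1)\widehat\nu(\cE_2)\ge-o(1)$, uniformly in the pattern.

The patterns without inner errors have total probability at most $\phi e^{30\Lambda\tau}$, and the pattern with no errors contributes exactly $\phi$. Thus $\liminf\phi^*/\phi\ge1-O(\tau^{-1/2})$ for every $\tau$. \qed

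\section{The estimator $V_H$ and the sample size}\label{sec:est}

Under \eqref{eq:model}, the variance of $V$ is governed by $M^2w^{(3)}$, which is about $6$ for a Porter--Thomas distribution \cite{RSK}. The same moment governs $V_H$, with no assumption on $p$. Put $\kappa_3=\E M^2w^{(3)}$.

\begin{thm}\label{thm:est}
For any error distribution with $\phi^*>0$, and any $r>0$,
\[
\Pr\Big(\Big|\frac{V_H}{\phi^*}-1\Big|>r\Big)=O\Big(\frac{\kappa_3}L+\frac{\kappa_3}{r^2LN\phi^{*2}}+\frac\delta r\Big).
\]
\end{thm}

\noindent\textit{Proof}: We first show that
\begin{equation}\label{eq:third}
\E\sum_x\pi(x)f_C(x)^2\le\kappa_3 .
\end{equation}
Both sides are means of polynomials of degree three in the entries of each gate and degree three in their conjugates. Such means are unchanged when Haar gates are replaced by uniformly random Clifford gates, since the qubit Clifford groups are unitary 3-designs \cite{Webb,Zhu}. For a Clifford circuit, $w$ is uniform on an affine subspace, say of size $M/g$. Then $|\hw(S)|=1$ for exactly $g$ sets and $\hw(S)=0$ for the others. Hence $f_C(x)^2\le g^2=M^2w^{(3)}$ for every $x$, which proves \eqref{eq:third}.

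Let $\bar A$ be the average of the $A_{C_i}$. By the Cauchy--Schwarz inequality, $A_C^2\le(Mw^{(2)})^2\le M^2w^{(3)}$. So by Chebyshev's inequality and \eqref{eq:ZH}, $\bar A\ge Z_H/2$ except with probability $O(\kappa_3/L)$.

Given $C$, the mean of $f_C(x)$ is $\phi^*A_C+\sum_{S\in H}\hw(S)(\hp(S)-\phi^*\hw(S))$. By \eqref{eq:defs} and the Cauchy--Schwarz inequality, the last sum has mean absolute value at most $\delta\phi^*Z_H$. Therefore $V_H-\phi^*=(\xi_1+\xi_2)/\bar A$, where $\E|\xi_1|\le\delta\phi^*Z_H$, and where the sampling error satisfies $\E\xi_2^2\le\kappa_3/(LN)$ by \eqref{eq:third}. Apply Markov's inequality to $|\xi_1|$ and Chebyshev's to $\xi_2$, each at the level $r\phi^*Z_H/4$. \qed

\medskip
Li \cite[Theorem 2]{Li} proved that, for large $n$ and fixed $k$, a Haar brickwork circuit on an open chain is a unitary $k$-design with relative error $r$ at depth $O(\log(n/r))$. This implies $\E M^{k-1}w^{(k)}\le(1+r)k!$. The design property survives composition with independent gates on either side. So $\kappa_3\le6+o(1)$ in any architecture that contains $B\log n$ consecutive brickwork layers along some ordering of the qubits. Taking $k=2,3$ and using Theorems \ref{thm:corr} and \ref{thm:est}, we obtain the following.

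\begin{corollary}\label{cor:1d}
Consider one-dimensional brickwork circuits of depth $d=\lceil B_0\log n\rceil$, where $B_0$ is a large absolute constant. Fix any $\Lambda$, and let the errors satisfy \eqref{eq:dom} with $\epsilon n\le\Lambda$. If $L\to\infty$ and $LN\phi^2\to\infty$, then $V_H/\phi^*\to1$ in probability. In particular, $\log V_H=\log\phi+O(1)$ with probability tending to one.
\end{corollary}

Summing \eqref{eq:dom} over all patterns gives $\phi\ge e^{-15\Lambda d}$, so polynomially many bitstrings suffice. For the same circuits with independent errors, \eqref{eq:Ufail} shows that $\E U$ stays above a fixed power of $1/n$, however large $\Lambda$ is.

\section{Testing against classical samplers}\label{sec:spoof}

A distribution with no Fourier coefficients in $H$ has high-pass score zero. A more serious competitor is the sampler of Gao et al.\ \cite{Gao}, which deletes gates until the circuit falls into small patches. Its output has coefficients of every degree.

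\begin{proposition}\label{prop:spoof}
Let $\pi$ be the output distribution of $C$ with a fixed set of gates deleted, and define $\phi^*$ by \eqref{eq:defs}. If $m\ge20(a+n\omega_{\bar t})$ two-qubit gates are deleted from some layer $t$, then $0\le\phi^*\le\exp(-m^2/(25n))$.
\end{proposition}

\noindent\textit{Proof}: Averaging $\hw(S)$ over the deleted gates leaves only the paths that are trivial on them. Such a path correlates with a path in the expansion of $\hp(S)$ only if the two agree at the inputs and outputs of all retained gates. They also agree at time $d$, and in both of them the label of a qubit is constant along a run of deleted gates. So they coincide. Hence $\phi^*$ is the $\nu$-probability that the path is trivial on all deleted gates.

Let $Y$ be the sum of $\one\{P_t|_b=I\}-1/16$ over the $m$ deleted blocks of layer $t$. On this event $Y=15m/16$. Lemma \ref{lem:one} with $s=m/(8n)$ and Markov's inequality give
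\[
\log\phi^*\le4+4n\omega_{\bar t}^2+\frac{3am}{8n}-\frac{11m^2}{128n}\le-\frac{m^2}{25n}.
\]
\qed

\medskip
To obtain patches of at most $k$ qubits, one must delete at least $n/k-1$ gates from the $\ell$ central layers. If $k$ is polylogarithmic and $d\ge\log n$, the high-pass score is therefore at most $\exp(-n/\mathrm{polylog}\,n)$. By comparison, $\E U\ge5^{-d}/3$ as soon as one qubit meets no deleted gate, from the paths that stay on that qubit.

\section{Conclusion}\label{sec:conc}

The cross-entropy phase transition is caused by a vanishing fraction of the Fourier coefficients. Once they are discarded, the white noise model and the product formula can be proved far above the transition, and the fidelity can be estimated without assuming that the errors are independent.

Several questions remain. Our proofs use Haar-random two-qubit gates and do not cover a fixed entangling gate such as Sycamore's. The range $\epsilon\le n^{-1/2}/\mathrm{polylog}\,n$ is proved for grids only. The sample size depends on $\kappa_3$, which we bounded only for architectures containing a stretch of one-dimensional brickwork. Proposition \ref{prop:spoof} treats one family of classical samplers, without postselection, and is not a hardness theorem. Finally, the results are asymptotic. We have not tested whether the misfit that \cite{RSK} found in Google's data persists at high degrees.

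\section{Appendix: Two auxiliary proofs}

\noindent\textit{Proof of \eqref{eq:ZH}}: Let $h=\lfloor n/2\rfloor$ and $g(k)=2^k\Pr(\mathrm{Binomial}(n-k,1/2)\ge h)$. By \eqref{eq:u},
\[
Z_H=\langle u_d,\one_H\rangle\ge\E^{1/2}g(|\eta_d|).
\]
The probability in $g$ is the distribution function, at $n-k$, of the waiting time for $h$ successes in fair coin tossing, and this function is log-concave. So $g$ is log-concave on $0\le k\le n-h$. Since $g(0)\ge1/2$ and $g(n-h)=2^{n-2h}\ge1$, we have $g\ge1/2$ on this range. A split block lowers the mean of $|\eta|$, so $\E^{1/2}|\eta_d|\le n/3$. By Markov's inequality, $|\eta_d|\le n/2$ with probability at least $1/3$. \qed

\medskip
\noindent\textit{Proof of Lemma \ref{lem:AC}}: Run the set process with $\alpha=1/2$ from either end through at least $\lfloor d/2\rfloor$ layers, and let $k$ be the size of the final set. By (AC) and monotonicity, $\E2^k\le2+o(1)$. Since $\rho(4)=1$, we have $\E4^k=M$. Hence
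\[
\E(2^k-1)(M-2^k)=(M+1)\E2^k-2M=o(M).
\]
The variable on the left is nonnegative, and it is at least $M-2$ when $0<k<n$. Also $\Pr(k=n)\le1/M$. So $\Pr(k=0)\to1$, and \eqref{eq:u} gives $Z_H\ge1-o(1)$.

Let $\bar\nu$ be the measure $\prod_tK_t$ on all paths that end in a nonempty set. Its mass is $\E Mw^{(2)}-1\le1+o(1)$, and for large $n$ it dominates $Z_H\nu$. Off the all-identity path, its marginal on $(P_0,\dots,P_\tau)$ also dominates $\Pr(\eta'_{d-\tau}=\emptyset)$ times the law of the free chain. The free chain gives that path probability $1/M$. Two measures of mass $1-o(1)$ that lie below a common measure of mass $1+o(1)$ are within $o(1)$ of each other. The same argument applies at the other end. \qed

\end{document}
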